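# SVM-type multi-category classifiers are Bayes consistent without calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss functions of Crammer and Singer's multi-category support vector machine (MC-SVM) and of its top-$k$ variants are not calibrated, and these machines are therefore regarded as statistically inconsistent. We show that consistency depends on the kernel as well as the loss. With one explicit kernel, the unmodified MC-SVM attains the Bayes error for every input density, under every vanishing regularization parameter of order at least $1/n$. If one feature of pure noise is appended, it does so for every distribution. The same holds for the Weston–Watkins, Usunier and top-$k$ machines and their top-$k$ errors. We also treat continuous radial kernels whose spectral tail is regularly varying with index $-\theta\in(-1,0]$. Among these, MC-SVM can be tuned to be consistent for all densities if and only if $\theta=0$. For the Laplace kernel and uniform inputs in dimension $d$, the tuned asymptotic excess error is $O(\sqrt{\log d/d})$.

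## 1 Background and Motivation

A basic requirement on a learning machine is that its error approach the Bayes error as the sample grows. Steinwart [14] proved this for the binary SVM. For more than two categories, the standard machine is the MC-SVM of Crammer and Singer [4]. Zhang [20] and Tewari and Bartlett [16] showed that its loss is not calibrated: when no category has conditional probability above $1/2$, the expected loss is minimized by giving all categories the same score. The Weston–Watkins loss [16] and the top-$k$ hinge losses [19] also fail calibration. Glasmachers [6] announced that MC-SVM is nevertheless universally consistent, but withdrew the claim in an erratum which states that it is false.

Tajima, Hirohashi, Zara and Kato [15] placed these losses in one class, the *max dot over simplex* (mdos) type, and gave a Frank-Wolfe algorithm for it. They handled the Moreau envelope of a loss by giving each example its own orthogonal features. In their experiments, the Moreau envelope accelerated optimization on low-dimensional data but not on high-dimensional data, where convergence was already fast. This suggests that rich features smooth the loss by themselves. We ask what such smoothing does to the learned classifier.

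The main contribution of this study is that it removes the inconsistency (Theorem 1). The loss and the prediction rule are unchanged, the kernel does not depend on the sample size, and the regularization parameter needs no tuning. The result includes the classical regime, in which the machine does not overfit and its scores do converge to the uninformative tie. The vanishing differences between the scores still have the correct signs. To our knowledge, no consistency theorem without restrictions on the conditional probabilities was known for these machines.

We then give a finite-sample bound for high-dimensional features (Theorem 2), and use it in a sharp criterion for radial kernels (Theorems 3 and 4). This second part builds on work on benign overfitting. Splitting the features into a leading part and a flat tail follows Bartlett et al. [1]. Shamir [13] showed that such a tail turns the binary hard-margin SVM into a squared-hinge machine, and Zhou et al. [21] obtained Moreau envelopes in risk bounds for Gaussian features. For least-squares interpolation in fixed dimension, the Laplace kernel is inconsistent [12], whereas spiky kernels that vary with $n$ are consistent [8]. Mallinar et al. [11] predicted the role of the spectral tail in that setting. These works ask whether overfitting spoils a suitable loss. Here the loss itself is unsuitable.

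**Notation:** We write $[m]=\{1,\dots,m\}$, $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $|\cdot|$ for the Euclidean norm. For $s\in\mathbb R^m$, the set $T_\ell(s)$ consists of the indices of the $\ell$ largest entries, with ties broken arbitrarily.

## 2 Methods and Technical Solutions

### 2.1 Symmetric Mdos-Type Machines

The examples $(x_1,y_1),\dots,(x_n,y_n)$ are independent copies of $(x,y)\in\mathbb R^d\times[m]$. Let $\mu$ be the law of $x$, and let $p_j(x)=\Pr(y=j\mid x)$. Given a kernel $K$, the machine outputs the minimizer $\hat f$ of

$$
P(f)=\frac\lambda2\|f\|^2+\frac1n\sum_{i=1}^n\Phi(f(x_i);y_i).
$$

Here $f=(f_1,\dots,f_m)$, and $\|f\|^2$ is the sum of the squared norms of the $f_j$ in the reproducing kernel Hilbert space of $K$.

**Definition 1.** A loss is *symmetric mdos-type* if

$$
\Phi(s;y)=\max_{\beta\in\mathcal B}\langle\beta,\mathbf 1-e_y+s-s_y\mathbf 1\rangle
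$$

for a permutation-invariant polytope $\mathcal B\subset\{\beta\ge0:\|\beta\|_1\le1\}$ with $0\in\mathcal B\ne\{0\}$. Its *order* $k$ is the smallest support size of a nonzero element of $\mathcal B$.

The bound on $\|\beta\|_1$ only rescales $\lambda$. MC-SVM has $\mathcal B=\{\beta\ge0:\|\beta\|_1\le1\}$ and order one. The Weston–Watkins loss and all weighted Usunier losses also have order one. The top-$k$ hinge loss [9], with $k$ positive weights, has order $k$.

**Excess error:** For $p\in\mathbb R^m_+$, define

$$
\operatorname{reg}_\ell(s;p)=\max_{|T|=\ell}\sum_{j\in T}p_j-\sum_{j\in T_\ell(s)}p_j,
\qquad
\mathcal E_\ell(f)=\int\operatorname{reg}_\ell(f(x);p(x))\,d\mu .
$$

Thus $\mathcal E_\ell(f)$ is the top-$\ell$ error of $f$ minus the Bayes top-$\ell$ error.

**Dual variables:** Let $\mathcal A_y=\{\|\beta\|_1e_y-\beta:\beta\in\mathcal B\}$. Then $\Phi(s;y)=\max_{\alpha\in\mathcal A_y}\langle\alpha,e_y-s\rangle$. The entries of $\alpha\in\mathcal A_y$ lie in $[-1,1]$ and sum to zero, only $\alpha_y$ can be positive, and $|\alpha|\le\sqrt2$. Hence $\Phi$ is nonnegative and $\sqrt2$-Lipschitz, and $P(0)\le1$. Optimality gives

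$$
\hat f=\frac1{\lambda n}\sum_{i}K(\cdot,x_i)\alpha^{(i)},\qquad
-\alpha^{(i)}\in\partial\Phi(\hat f(x_i);y_i),\qquad
\lambda\|\hat f\|^2\le2. \tag{1}
$$

### 2.2 The Moreau Envelope Orders the Categories

For $\gamma>0$, the Moreau envelope is

$$
\Phi_\gamma(s;y)=\min_z\Big\{\Phi(s+z;y)+\frac{|z|^2}{2\gamma}\Big\}
=\max_{\alpha\in\mathcal A_y}\Big\{\langle\alpha,e_y-s\rangle-\frac\gamma2|\alpha|^2\Big\}.
$$

The maximizer $\alpha^\gamma(s;y)$ equals $-\nabla\Phi_\gamma(s;y)$ and is $(1/\gamma)$-Lipschitz. The minimizer is $z=\gamma\alpha^\gamma(s;y)$, and

$$
\alpha=\alpha^\gamma(s;y)\iff-\alpha\in\partial\Phi(s+\gamma\alpha;y). \tag{2}
$$

Put $R_\gamma(s;p)=\sum_yp_y\Phi_\gamma(s;y)$ and $G_\gamma(s;p)=-\nabla R_\gamma(s;p)$.

**Lemma 1.** *For a symmetric mdos-type loss of order $k$, there is $c_0>0$ such that the following holds for all $\gamma\in(0,1]$ and all $p\ge0$ with $\|p\|_1\le1$. If $a\ne b$, $p_a\ge p_b$ and $s_a\le s_b$, then $\langle G_\gamma(s;p),e_a-e_b\rangle\ge0$. If also $a\notin T_\ell(s)$ for some $\ell\ge k$, then*

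$$
\langle G_\gamma(s;p),e_a-e_b\rangle\ge c_0(p_a-p_b).
$$

*Consequently, for all $s$ and all $\ell\ge k$,*

$$
\operatorname{reg}_\ell(s;p)\le\frac2{c_0}\sqrt{\frac\ell\gamma\Big(R_\gamma(s;p)-\inf R_\gamma(\cdot\,;p)\Big)}. \tag{3}
$$

The proof, in Appendix A, uses a transposition argument of the kind found in [20]. Calibration of a closely related smoothing of the top-$k$ losses was listed as open in [10].

### 2.3 Consistency without Tuning

A *cell of level* $j\ge0$ is a half-open dyadic cube of side $2^{-j}$. Let $v_j(x)$ be the cell of level $j$ that contains $x$, and let $N(x,x')$ be the number of levels with $v_j(x)=v_j(x')$. The *dyadic kernel* is

$$
K(x,x')=\frac{N(x,x')}{N(x,x')+1}
=\sum_{j\ge0}\frac{1[v_j(x)=v_j(x')]}{(j+1)(j+2)},\qquad K(x,x)=1. \tag{4}
$$

It is positive semidefinite, and has the form of a pyramid match kernel [7] with slowly decreasing weights.

**Theorem 1.** *Let the loss be symmetric mdos-type of order $k$, and let $K$ be the dyadic kernel. Suppose that $\lambda_n\to0$ and $\inf_nn\lambda_n>0$, and that*

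$$
\limsup_{j\to\infty}\frac{\mu(v_{j+1}(x))}{\mu(v_j(x))}<1\quad\text{for $\mu$-almost every }x. \tag{5}
$$

*Then, for arbitrary conditional probabilities, $\mathbb E\,\mathcal E_\ell(\hat f)\to0$ for every $\ell\ge k$.*

The proof is in Appendix B.

**Corollary 1.** *The conclusion holds whenever $\mu$ has a density. It holds for every distribution if each training and test input receives one extra coordinate, drawn independently and uniformly from $[0,1)$.*

In the first case, the ratio in (5) tends to $2^{-d}$ by the Lebesgue differentiation theorem. In the second, it is at most $1/2$, and the Bayes error is unchanged.

Without the extra coordinate, some condition on $\mu$ is necessary. If $\mu$ is a point mass and all empirical label frequencies are below $1/2$, then MC-SVM returns $\hat f=0$ for every kernel. There is thus no conflict with the erratum in [6].

There is no conflict with calibration theory either. When $n\lambda_n\to\infty$, the expected loss of $\hat f$ tends to its infimum by the usual stability argument. The scores of MC-SVM then tend to zero wherever $\max_jp_j(x)<1/2$. Failure of calibration says that *some* sequence with this behavior misclassifies. Theorem 1 shows that the sequence chosen by the machine does not.

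The mechanism is as follows. The fine cells around an example act as its private features, and so smooth its loss with $\gamma\asymp1/(\lambda n\log n)$. This parameter can be much smaller than the sampling error of the risk, so the proof does not compare risks. It follows the dual variables through the tree of cells instead.

### 2.4 Extension to High-Dimensional Features

Let $\varphi=(\varphi_1,\varphi_2)$ be a bounded feature map into a separable Hilbert space $H=H_1\oplus H_2$. For $W=(w_1,\dots,w_m)\in H^m$, put $f_W(x)=(\langle w_j,\varphi(x)\rangle)_j$, and let $P(W)$ be the objective with penalty $\frac\lambda2\|W\|^2$. Let $s^*(x)$ be the least-norm minimizer of $R_1(\cdot\,;p(x))$. It exists and is bounded by Appendix C.1.

**Theorem 2.** *Let the loss be symmetric mdos-type of order $k$, and let $n^{-1/3}\le\delta\le1/2$. Suppose that there are a set $X_0$ with $\mu(X_0)\ge1-\delta$ and a subspace $H_0\subset H_1$ of dimension at most $\delta^3n$ such that*

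1. *$\big|\|\varphi_2(x)\|^2-\lambda n\big|\le\delta\lambda n$ for all $x$;*
2. *$\int_{X_0}\langle w,\varphi_2(x)\rangle^2d\mu\le\delta^2\lambda\|w\|^2$ for all $w\in H_2$;*
3. *$\int_{X_0}\operatorname{dist}(\varphi_1(x),H_0)^2d\mu\le\delta\lambda n$;*
4. *$\lambda\|W^\circ\|^2+\int|f_{W^\circ}-s^*|\,d\mu\le\delta$ for some $W^\circ\in H_1^m$.*

*Then every estimator with $P(\hat W)\le\min P+\delta$ satisfies $\mathbb E\,\mathcal E_\ell(f_{\hat W})\le C\sqrt\delta$ for all $\ell\ge k$, where $C$ depends only on $\mathcal B$.*

The proof is in Appendix C. The features need not be independent or Gaussian. As an example, Conditions 1 and 2 hold with $\lambda=1/n$ if $\varphi_2(x)$ is an isotropic unit vector of dimension at least $n/\delta^2$.

### 2.5 Radial Kernels

Let $V(\xi)$ be the volume of the ball of radius $|\xi|$ in $\mathbb R^d$. Consider

$$
K(x,x')=\int\sigma(V(\xi))\,e^{2\pi\mathrm i\langle\xi,x-x'\rangle}d\xi,\qquad
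\tau(u)=\int_u^\infty\sigma(t)\,dt,
$$

where $\sigma$ is positive, bounded, nonincreasing and integrable. We say that $K$ has *tail index* $\theta\ge0$ if $\tau(cu)/\tau(u)\to c^{-\theta}$ as $u\to\infty$, for every $c>0$.

The Laplace kernel has $\theta=1/d$, and the Matérn kernel of smoothness $\nu$ has $\theta=2\nu/d$. The choice $\tau(u)=1/\log(e+u)$ gives a continuous kernel with $\theta=0$.

**Theorem 3.** *Let the loss be symmetric mdos-type of order $k$, let $\ell\ge k$, and let $\mu$ have a density $q$.*

*(a) If $\theta=0$ and $\lambda_n=\tau(n)/n$, then $\mathbb E\,\mathcal E_\ell(\hat f)\to0$.*

*(b) Let $0<\theta\le1/2$ and $S\ge1$. Suppose that $q\le A$ on a set of $\mu$-measure at least $1-\eta$ and of volume at most $S/A$. If $\lambda_n=\tau(An)/n$, then*

$$
\limsup_{n\to\infty}\mathbb E\,\mathcal E_\ell(\hat f)\le C\sqrt{\eta+\theta\log(S/\theta)},
$$

*where $C$ depends only on $\mathcal B$.*

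For the Laplace kernel and any uniform density, the bound in (b) is $O(\sqrt{\log d/d})$. The next theorem shows that it cannot be replaced by zero.

**Theorem 4.** *Let $m\ge3$, let $x$ be uniform on $[0,1]^d$, and let $y$ be independent of $x$ with $1/2>p_1>p_2=\dots=p_m$. If $0<\theta<1$, then MC-SVM satisfies $\limsup_n\mathbb E\,\mathcal E_1(\hat f)>0$ for every sequence $\lambda_n>0$. If $\theta\ge1$, the same holds whenever $\inf_nn\lambda_n/\tau(n)>0$.*

The proofs are in Appendices D and E. Together they show that, for $0\le\theta<1$, some regularization schedule makes MC-SVM consistent for all densities exactly when $\theta=0$.

### 2.6 Time Complexity

Exact optimization is not needed in Theorem 1. By strong convexity, a duality gap of $1/(\lambda n^2\log^3n)$ changes the scores by at most $\sqrt2/(\lambda n\log^{3/2}n)$, and the proof tolerates this error. The dual Frank-Wolfe method reaches gap $\epsilon$ within $O(1/(\lambda\epsilon))$ iterations [22]. Hence $O(n^2\log^3n)$ iterations of the algorithm of [15] give a consistent classifier under any schedule allowed by Theorem 1.

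## 3 Conclusions

We showed that the symmetric mdos-type machines are Bayes consistent with a suitable fixed kernel, whether or not their losses are calibrated. For radial kernels, the spectral tail decides whether MC-SVM is consistent, and it also bounds the asymptotic excess error. The dyadic kernel is discontinuous on cell boundaries, while our result for continuous kernels uses a specific schedule. Whether a continuous radial kernel can be consistent for all the schedules of Theorem 1 remains open.

## A Proof for Lemma 1

The function $R_\gamma(\cdot\,;p)-(p_a-p_b)\Phi_\gamma(\cdot\,;a)$ is convex, differentiable, and invariant under exchanging coordinates $a$ and $b$. Its derivative in the direction $e_a-e_b$ is therefore nonpositive when $s_a\le s_b$. With $\alpha=\alpha^\gamma(s;a)$, this gives

$$
\langle G_\gamma(s;p),e_a-e_b\rangle\ge(p_a-p_b)(\alpha_a-\alpha_b)\ge(p_a-p_b)\alpha_a\ge0 .
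$$

Fix $\beta^\circ\in\mathcal B$ with support size $k$, and let $c_0=\min\{1/2,\|\beta^\circ\|_\infty\}$. We show that $\alpha_a\ge c_0$ if $a\notin T_\ell(s)$. We may assume $\alpha_a<1/2$.

Put $z=s+\gamma\alpha$ and $t=\mathbf 1-e_a+z-z_a\mathbf 1$. At least $k$ indices $j\ne a$ have $s_j\ge s_a$, and each of them has $t_j\ge1-2\alpha_a>0$. Permute $\beta^\circ$ so that it is supported on positive entries of $t$, with its largest entry on the largest one. Then (2) gives

$$
\|\beta^\circ\|_\infty\max_jt_j\le\Phi(z;a)=\sum_{j\ne a}(-\alpha_j)t_j\le\alpha_a\max_jt_j .
$$

Hence $\alpha_a\ge c_0$.

For (3), match the elements $a\in T_\ell(p)\setminus T_\ell(s)$ with the elements $b\in T_\ell(s)\setminus T_\ell(p)$. Summing over these disjoint pairs gives $c_0\operatorname{reg}_\ell(s;p)\le\sqrt{2\ell}\,|G_\gamma(s;p)|$. Since $R_\gamma$ is $(1/\gamma)$-smooth, $R_\gamma(s;p)-\inf R_\gamma\ge\gamma|G_\gamma(s;p)|^2/2$. These two inequalities give (3). q.e.d.

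## B Proof for Theorem 1

Write $\Lambda=\lambda n$, $L=\log n$ and $\kappa_j=1/((j+1)(j+2))$. For a cell $v$ of level $j(v)$, define

$$
A_v=\sum_{i:\,x_i\in v}\alpha^{(i)},\qquad s_v=\frac1\Lambda\sum_{w\supseteq v}\kappa_{j(w)}A_w .
$$

By (1) and (4), $\hat f(x)=\Lambda^{-1}\sum_j\kappa_jA_{v_j(x)}$ and $\|\hat f\|^2=\Lambda^{-2}\sum_v\kappa_{j(v)}|A_v|^2\le2/\lambda$. Therefore

$$
|A_v|/n\le\sqrt{2\lambda/\kappa_{j(v)}}\to0\quad\text{for every fixed cell }v. \tag{6}
$$

We show that a small cell with wrongly ordered scores contributes to these sums with a definite sign, and that such contributions cannot be cancelled.

### B.1 Choice of the Small Cells

Fix $\epsilon>0$. By (5) and martingale convergence, we can choose $\varrho<1$, a level $j_0$, a finite family $\mathcal Q$ of cells of level $j_0$ with positive mass, and a set $X_0\subset\bigcup\mathcal Q$ with $\mu(X_0)\ge1-\epsilon$, such that

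$$
\mu(v_{j+1}(x))\le\varrho\,\mu(v_j(x))\quad(x\in X_0,\ j\ge j_0),\qquad
\sum_{Q\in\mathcal Q}\int_Q\|p-p^Q\|_1\,d\mu\le\epsilon. \tag{7}
$$

Here $p^Q$ is the $\mu$-average of $p$ over $Q$. Below, $O(\cdot)$ and $o(\cdot)$ may depend on these choices, whereas $C$ depends only on $\mathcal B$.

Call a cell *heavy* if $n\mu(v)>\sqrt L$. For large $n$, every $Q\in\mathcal Q$ is heavy. The *leaves* are the maximal non-heavy cells inside $\bigcup\mathcal Q$. Condition (5) excludes atoms, so there is no infinite chain of heavy cells. The leaves therefore form a finite partition of $\bigcup\mathcal Q$, which does not depend on the sample.

A leaf is *regular* if it meets $X_0$ and has level at least $L/(2d)$. We need three facts.

* **Regular leaves have level $\Theta(L)$.** The upper bound follows from (7), since the parent of a leaf is heavy.
* **The other leaves have total mass at most $\epsilon+o(1)$.** Those that miss $X_0$ have mass at most $\epsilon$ in total. There are $O(\sqrt n)$ leaves of level below $L/(2d)$, each of mass at most $\sqrt L/n$.
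* **There are $O(n/\sqrt L)$ regular leaves.** Let $\mathcal W$ be the set of heavy cells of level at least $j_0$ that meet $X_0$. The members of $\mathcal W$ containing a given point form a chain, along which the mass decreases by a factor $\varrho$ or better at each step. Hence
$$
\#\mathcal W=\int\sum_{w\in\mathcal W,\ w\ni x}\frac1{\mu(w)}\,d\mu(x)\le\frac n{(1-\varrho)\sqrt L}.
$$
Every regular leaf is a child of a member of $\mathcal W$.

### B.2 The Moreau Envelope at a Leaf

For $x$ in a regular leaf $v$, put

$$
\gamma_v=\frac1\Lambda\sum_{j>j(v)}\kappa_j=\frac1{\Lambda(j(v)+2)},\qquad
\zeta(x)=\frac1\Lambda\sum_{j>j(v)}\kappa_j\sum_{i:\,x_i\in v_j(x)\setminus\{x\}}\alpha^{(i)} .
$$

Then $\gamma_v=\Theta(1/(\Lambda L))$. Since $\Lambda$ is bounded below, $\gamma_v\le1$ for large $n$.

The sample points are almost surely distinct. Off the sample we have $\hat f(x)=s_v+\zeta(x)$, while $\hat f(x_i)=s_v+\zeta(x_i)+\gamma_v\alpha^{(i)}$. By (1) and (2),

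$$
\alpha^{(i)}=\alpha^{\gamma_v}(s_v+\zeta(x_i);y_i). \tag{8}
$$

For $x\in X_0\cap v$, the bound $|\alpha^{(i)}|\le\sqrt2$ and (7) give

$$
\mathbb E|\zeta(x)|\le\frac{\sqrt2\,\kappa_{j(v)}}\Lambda\sum_{j>j(v)}n\mu(v_j(x))=O\Big(\frac1{\Lambda L^{3/2}}\Big). \tag{9}
$$

The same bound holds for $\zeta(x_i)$ conditionally on $x_i=x$.

Let $Q$ denote the member of $\mathcal Q$ that contains $v$. We claim that

$$
\mathbb E\sum_{v\text{ regular}}\Big|\frac{A_v}n-\mu(v)G_{\gamma_v}(s_v;p^Q)\Big|\le C\epsilon+o(1). \tag{10}
$$

First replace each $\alpha^{(i)}$ by $\alpha^{\gamma_v}(s_v;y_i)$. Examples outside $X_0$ cost at most $C\epsilon$. The others cost $O(L^{-1/2})$, by (8), (9) and the Lipschitz property.

Now $A_v/n$ has become $\sum_y(n_{v,y}/n)\,\alpha^{\gamma_v}(s_v;y)$, where $n_{v,y}$ counts the examples in $v$ with label $y$. The vectors in this sum are bounded. Replacing the counts by their means therefore costs at most $C\sum_v\sqrt{\mu(v)/n}$, which is $O(L^{-1/4})$ by Cauchy–Schwarz and the bound on the number of regular leaves. Finally, replacing $\int_vp\,d\mu$ by $\mu(v)p^Q$ costs at most $C\epsilon$ by (7). This proves (10).

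### B.3 Summation by Parts

Let $\vartheta=1/(\Lambda L^{5/4})$. Then $\vartheta=o(\gamma_v)$ uniformly over regular leaves, and the bound in (9) is $o(\vartheta)$. Fix $a\ne b$ and put

$$
u_v=\langle s_v,e_a-e_b\rangle,\qquad I_v=\langle A_v,e_a-e_b\rangle,\qquad\chi_v=1[u_v\le\vartheta].
$$

If $w'$ is the parent of $w$, then $u_w-u_{w'}=\kappa_{j(w)}I_w/\Lambda$. Since $\chi$ is a nonincreasing function of $u$, it follows that $(\chi_w-\chi_{w'})I_w\le0$. Also, $I_{w'}$ is the sum of $I_w$ over the children of $w'$. Telescoping over the cells between $Q$ and its leaves gives

$$
\sum_{\text{leaves }v\subset Q}\chi_vI_v=\chi_QI_Q+\sum_{w\subsetneq Q}(\chi_w-\chi_{w'})I_w\le|I_Q| . \tag{11}
$$

This is a tree version of the truncation argument for semilinear elliptic equations [3].

Let $D_{ab}$ be the set of $x$ with $a\notin T_\ell(\hat f(x))$ and $b\in T_\ell(\hat f(x))$. Suppose that $p^Q_a\ge p^Q_b$. For every $x$ in a regular leaf $v\subset Q$,

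$$
\chi_v\langle G_{\gamma_v}(s_v;p^Q),e_a-e_b\rangle
\ge c_0(p^Q_a-p^Q_b)\,1\big[x\in D_{ab},\ |\hat f(x)-s_v|\le\vartheta/2\big]-\frac{2\vartheta}{\gamma_v}. \tag{12}
$$

To check this, suppose first that the indicator equals one. Then $\chi_v=1$, and we apply the second bound of Lemma 1 at $\hat f(x)$. If the indicator is zero and $\chi_v=1$, we apply the first bound at $s_v-\vartheta e_a$. In both cases, the Lipschitz property of $G_{\gamma_v}$ transfers the bound to $s_v$. The remaining case is trivial.

By (9) and Markov's inequality, the condition $|\hat f(x)-s_v|\le\vartheta/2$ fails on a part of $X_0$ of expected mass $o(1)$ within the regular leaves. This remains true if the test scores are perturbed as in Section 2.6.

Integrate (12) over the regular leaves and apply (10). The other leaves contribute at most $C\epsilon+o(1)$ in expectation, both to the mass of $D_{ab}$ and to the left side of (11) divided by $n$. With (11) and (6), we obtain

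$$
\mathbb E\sum_{Q\in\mathcal Q}(p^Q_a-p^Q_b)_+\,\mu(D_{ab}\cap Q)\le C\epsilon+o(1).
$$

For $x\in Q$,

$$
\operatorname{reg}_\ell(\hat f(x);p(x))\le\|p(x)-p^Q\|_1+\sum_{a\ne b}(p^Q_a-p^Q_b)_+\,1[x\in D_{ab}].
$$

Thus $\limsup_n\mathbb E\,\mathcal E_\ell(\hat f)\le C\epsilon$, and $\epsilon$ was arbitrary. q.e.d.

## C Proof for Theorem 2

Constants in this section depend only on $\mathcal B$, and $\Lambda=\lambda n$. We use symmetrization, contraction and Gaussian concentration [18], together with two further standard results.

* **Sudakov–Fernique inequality** [5]. If two Gaussian processes have equal means, and the increments of the first have no larger variances, then its expected supremum is no larger.
* **Covering bound** [17]. A class of $[-T,T]$-valued functions of pseudo-dimension $r\ge1$ has a $\delta$-cover of log-size $O(r\log(2T/\delta))$ in $L^2$ of any probability measure.

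### C.1 Bounded Minimizers and Truncation

Given $s$, let $z_y=\alpha^1(s;y)$. Consider the polyhedron of pairs $(s',t)$ satisfying $t_y\ge\langle\alpha,e_y-s'-z_y\rangle$ for all $y$ and all vertices $\alpha$ of $\mathcal A_y$. Its matrix is fixed and its right-hand side is bounded. Each of its points is therefore the sum of a recession direction and a point of the polyhedron with norm at most a constant $M_0$. Recession directions have $t\ge0$, because $0\in\mathcal A_y$.

Applying this to the point $(s,(\Phi(s+z_y;y))_y)$ gives $s'$ with $|s'|\le M_0$ and $\Phi_1(s';y)\le\Phi_1(s;y)$ for all $y$. Hence $R_1(\cdot\,;p)$ attains its minimum $R^*(p)$ in the ball of radius $M_0$, for every $p\ge0$. All losses in this ball are at most $M-1$, where $M=2+\sqrt2M_0$.

Let $\bar\Phi=\min\{\Phi_1,M\}$. Given $s$ and a probability vector $p$, obtain $p'$ by setting to zero the entries with $\Phi_1(s;y)>M$. Since $R^*(p)\le R^*(p')+(M-1)\|p-p'\|_1$,

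$$
\sum_yp_y\bar\Phi(s;y)-R^*(p)\ge R_1(s;p')-R^*(p')+\|p-p'\|_1 .
$$

Applying (3) to $p'$ yields

$$
\operatorname{reg}_\ell(s;p)^2\le C\Big(\sum_yp_y\bar\Phi(s;y)-R^*(p)\Big). \tag{13}
$$

Put $\rho^*=\int_{X_0}R^*(p(x))\,d\mu$.

### C.2 Upper Bound on the Objective

Let $\xi_i=1_{X_0}(x_i)\,\alpha^1(s^*(x_i);y_i)$. The optimality of $s^*$ gives $\mathbb E[\xi_i\mid x_i]=0$. Define $W_2=\Lambda^{-1}\sum_i\xi_i\otimes\varphi_2(x_i)$. Cross terms vanish in expectation, so Conditions 1 and 2 give

$$
\frac\lambda2\mathbb E\|W_2\|^2\le\frac12\mathbb E|\xi_1|^2+\delta,\qquad
\mathbb E|f_{W_2}(x_i)-\xi_i|\le C\delta .
$$

On $X_0$, we have $\Phi(s^*(x_i)+\xi_i;y_i)+|\xi_i|^2/2=\Phi_1(s^*(x_i);y_i)$. Off $X_0$, the loss at $s^*$ is bounded. Condition 4 now gives

$$
\mathbb E\min P\le\mathbb EP(W^\circ+W_2)\le\rho^*+C\delta. \tag{14}
$$

### C.3 Lower Bound on the Objective

Let $K_2(x,x')=1_{X_0}(x)1_{X_0}(x')\langle\varphi_2(x),\varphi_2(x')\rangle/\Lambda$, and put

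$$
Z=\frac1n\sup_{a,b\in[-1,1]^n}\sum_{i\ne j}a_ib_jK_2(x_i,x_j).
$$

We first show that $\mathbb EZ\le C\delta$. For a uniformly random set $I\subset[n]$, put $u_a=\sum_{i\in I}a_iK_2(x_i,\cdot)$. Then

$$
Z\le\frac4n\,\mathbb E_I\sup_a\sum_{j\notin I}|u_a(x_j)|.
$$

Conditions 1 and 2 give $\int u_a^2\,d\mu\le\delta^2(2+Z)$ and $\int K_2(x_i,\cdot)^2d\mu\le2\delta^2/n$. Condition on $I$ and $(x_i)_{i\in I}$, and apply symmetrization and contraction with Rademacher signs $\varepsilon_j$. This gives

$$
\mathbb EZ\le4\delta\,\mathbb E\sqrt{2+Z}+\frac8n\,\mathbb E\sum_{i\in I}\Big|\sum_{j\notin I}\varepsilon_jK_2(x_i,x_j)\Big|
\le4\delta\sqrt{2+\mathbb EZ}+8\sqrt2\,\delta .
$$

As $Z$ is bounded, it follows that $\mathbb EZ\le C\delta$.

Now split any $W$ as $W_1+W_2$ along $H_1\oplus H_2$. Put $\alpha^{(i)}=1_{X_0}(x_i)\,\alpha^1(f_{W_1}(x_i);y_i)$, which belongs to $\mathcal A_{y_i}$. Bound each loss from below by $\langle\alpha^{(i)},e_{y_i}-f_W(x_i)\rangle$, and minimize over $W_2$. The terms involving $W_2$ have minimum

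$$
-\frac1{2\Lambda n}\Big\|\sum_i\alpha^{(i)}\otimes\varphi_2(x_i)\Big\|^2\ge-\frac1{2n}\sum_i|\alpha^{(i)}|^2-\delta-\frac m2Z .
$$

Consequently,

$$
P(W)\ge\frac\lambda2\|W_1\|^2+\frac1n\sum_{x_i\in X_0}\bar\Phi(f_{W_1}(x_i);y_i)-\delta-\frac m2Z. \tag{15}
$$

### C.4 Uniform Deviation

Write $\Psi_i(s)=1_{X_0}(x_i)\bar\Phi(s;y_i)$, and define

$$
\Delta=\sup_{\lambda\|W_1\|^2\le4}\Big\{\mathbb E_{x,y}\big[1_{X_0}\bar\Phi(f_{W_1}(x);y)\big]-\frac1n\sum_i\Psi_i(f_{W_1}(x_i))-\frac\lambda2\|W_1\|^2\Big\}.
$$

We show that $\mathbb E\Delta\le C\delta$. Symmetrization with standard Gaussian variables $g_i$ bounds $\mathbb E\Delta$ by the expectation of

$$
\sup_{\lambda\|W_1\|^2\le4}\Big\{\frac{\sqrt{2\pi}}n\sum_ig_i\Psi_i(f_{W_1}(x_i))-\frac\lambda2\|W_1\|^2\Big\}. \tag{16}
$$

Fix the sample and discard the indices with $x_i\notin X_0$. Define $t$ by $t\Lambda=n^{-1}\sum_i\operatorname{dist}(\varphi_1(x_i),H_0)^2$, so that $\mathbb Et\le\delta$. Let $r=\lfloor\delta^3n\rfloor$. Enlarge $H_0$ by the top $r$ eigenvectors of the empirical second-moment operator of the residuals. On the orthogonal complement, this operator has trace at most $t\Lambda$ and norm at most $t\Lambda/r$. Split $W_1=W_0+W'$ accordingly. Then

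$$
\frac1n\sum_i|f_{W'}(x_i)|^2\le8t/\delta^3. \tag{17}
$$

Next we reduce $W_0$ to a finite set. Let $z_\alpha=\langle\alpha,e_y-s\rangle$ for the nonzero vertices $\alpha$ of $\mathcal A_y$. Then

$$
\Phi_1(s;y)=\max_{\omega\ge0,\ \|\omega\|_1\le1}\Big\{\langle\omega,z\rangle-\frac12\Big|\sum_\alpha\omega_\alpha\alpha\Big|^2\Big\}.
$$

This is $1$-Lipschitz in $z$ for the maximum norm. It is at least $M$ if some $z_\alpha\ge M+1$, and coordinates with $z_\alpha\le-2$ can be given zero weight. Hence $\bar\Phi$ is unchanged when $z$ is clipped to $[-M-1,M+1]$.

Let $T=M+1+(1+t)/\delta^3$. By (17), all but $4\delta^3n$ indices satisfy $\sqrt2|f_{W'}(x_i)|\le T-M-1$. At these indices, $\Psi_i(f_{W_1}(x_i))$ is unchanged if the coordinates $z_\alpha$ of $f_{W_0}(x_i)$ are first clipped to $[-T,T]$. Each clipped coordinate ranges over a class of pseudo-dimension $O(r)$. We may therefore restrict $W_0$ to a set of log-size $O(r\log(T/\delta))$, with an empirical $L^2$ error of at most $C\delta$ in the losses, uniformly in $W'$. After dropping the penalty on $W_0$, this restriction costs at most $C\delta$ in the expectation of (16).

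For fixed $W_0$, the Sudakov–Fernique inequality bounds the expected supremum over $W'$ by

$$
\mathbb E\sup_{W'}\Big\{\frac{2\sqrt\pi}n\sum_i\langle\mathbf g_i,f_{W'}(x_i)\rangle-\frac\lambda2\|W'\|^2\Big\}\le2\pi mt,
$$

where the $\mathbf g_i$ are standard Gaussian vectors in $\mathbb R^m$. The supremum over $W'$ in (16) is $C/\sqrt n$-Lipschitz in $(g_i)$, because the losses are bounded. By Gaussian concentration, maximizing over the finite set of $W_0$ adds at most $C\sqrt{\delta^3\log(T/\delta)}$. Averaging over the sample gives $\mathbb E\Delta\le C\delta$.

### C.5 Completion of the Proof

Since $P(\hat W)\le2$, we have $\lambda\|\hat W\|^2\le4$. Condition 2 then gives $\int_{X_0}|f_{\hat W_2}|\,d\mu\le2\delta$. Combining this with (14), (15) and the bounds on $Z$ and $\Delta$, we obtain

$$
\mathbb E\big[1_{X_0}(x)\bar\Phi(f_{\hat W}(x);y)\big]\le\rho^*+C\delta .
$$

By (13) and Jensen's inequality, the expected excess error on $X_0$ is at most $C\sqrt\delta$. The complement contributes at most $\delta$. q.e.d.

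## D Proof for Theorem 3

We verify the conditions of Theorem 2 for large $n$. The monotone density theorem [2] gives

$$
u\sigma(u)/\tau(u)\to\theta. \tag{18}
$$

Take $H=L^2(\sigma(V(\xi))\,d\xi)$, regarded as a real Hilbert space, and $\varphi(x)=e^{2\pi\mathrm i\langle\cdot,x\rangle}$. Let $H_2$ consist of the functions supported on $\{V>u_1\}$. Let $X_0$ be a compact set of volume at most $V_0$ on which $q\le A$, and put $u_0=\delta^3n/(9V_0)$. In both cases below, $u_1$ is proportional to $n$ and $u_0\le u_1$.

**Conditions 1 and 2.** We have $\|\varphi_2(x)\|^2=\tau(u_1)$. Plancherel's theorem gives $\int_{X_0}\langle w,\varphi_2\rangle^2d\mu\le A\sigma(u_1)\|w\|^2$.

**Condition 3.** Cover $X_0$ by finitely many open cubes $Q$ of total volume at most $2V_0$. Take smooth functions $\chi_Q$, compactly supported in $Q$, that sum to one on $X_0$. For $V(\xi)\le u_0$, expand $\chi_Q(x)e^{2\pi\mathrm i\langle\xi,x\rangle}$ in a Fourier series on $Q$, and keep the frequencies with $V\le2u_0$.

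At most $(4+o(1))u_0V_0$ terms are kept in total. Since $\chi_Q$ is smooth, the remainder is uniformly smaller than every power of $1/n$. Regard the kept coefficients as functions of $\xi$ on $\{V\le u_0\}$, and let $H_0$ be their complex span. Its real dimension is at most $9u_0V_0=\delta^3n$. On $X_0$,

$$
\operatorname{dist}(\varphi_1(x),H_0)^2\le\tau(u_0)-\tau(u_1)+o(\tau(n)).
$$

**Condition 4.** Schwartz functions with compactly supported Fourier transforms are dense in $L^1(\mu)$. Each is represented by a fixed element of $H_1$ once $n$ is large. Since $\lambda\to0$, the condition holds for every fixed $\delta$.

For (a), fix $\delta\le1/2$. Choose $X_0$ of mass at least $1-\delta$, and take $V_0\ge1$ and $u_1=n$. Condition 1 holds exactly, Condition 2 follows from (18), and Condition 3 follows from $\tau(u_0)/\tau(n)\to1$. Now let $\delta\to0$.

For (b), put $\delta=C_1(\eta+\theta\log(S/\theta))$ with a large absolute constant $C_1$. We may assume $\delta\le1/2$, since otherwise the bound is trivial. Take for $X_0$ a compact subset of the given set with mass at least $1-\delta$, and put $V_0=S/A$ and $u_1=An/\theta$. Then

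$$
\frac{\tau(u_1)}{\lambda n}\to\theta^\theta,\qquad
\frac{A\sigma(u_1)}\lambda\to\theta^{2+\theta},\qquad
\frac{\tau(u_0)}{\lambda n}\to\Big(\frac{9S}{\delta^3}\Big)^\theta .
$$

Since $\delta\ge2\theta$, the first and third limits are $1+O(\theta\log(S/\theta))$, and the second is less than $\delta^2$. Conditions 1–3 therefore hold when $C_1$ is large enough. q.e.d.

## E Proof for Theorem 4

We first show that the scores are equicontinuous at the spacing of the sample. We then show that a small cluster of examples with label 2 reverses their order nearby. Constants may depend on $K$, $d$, $m$ and $p$.

### E.1 Rescaling

Take $n=2^{dl}$ and dilate the inputs by $2^l$, so that the domain consists of $n$ unit cells. For $F(x)=f(2^{-l}x)$, define

$$
\|F\|_*^2=\tau(n)\|f\|^2=\int|\mathcal FF(\xi)|^2\,\omega_n(\xi)\,d\xi,\qquad
\omega_n(\xi)=\frac{\tau(n)}{n\sigma(nV(\xi))},
$$

where $\mathcal F$ is the Fourier transform. Fix $0<\theta_-<\theta<\theta_+$, with $\theta_+<1$ if $\theta<1$. By (18), $\sigma$ is regularly varying with index $-1-\theta$. Potter's bounds [2], together with the monotonicity and boundedness of $\sigma$, give for large $n$

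$$
c\min\{|\xi|^{d(1+\theta_+)},|\xi|^{d(1+\theta_-)}\}\le\omega_n(\xi)\le C(1+|\xi|)^{d(1+\theta_+)}. \tag{19}
$$

Put $\gamma=\tau(n)/(\lambda n)$ and $h=\min\{1,\gamma\}$. The machine minimizes

$$
J(F)=\frac{\|F\|_*^2}{2\gamma}+\sum_i\big(1+\Gamma(F(x_i);y_i)\big)_+,\qquad
\Gamma(s;y)=\max_{j\ne y}s_j-s_y .
$$

By (1), the coordinates of the minimizer sum to zero. Let $s$ have zero sum, with largest entry $s_a$ and second largest entry $s_b$. Since $0<p_y<1/2$ for all $y$,

$$
\sum_yp_y\Gamma(s;y)=(1-2p_a)(s_a-s_b)+\sum_{y\ne a}p_y(s_b-s_y)\ge c|s|. \tag{20}
$$

### E.2 Equicontinuity

**Lemma 2.** *There is $\nu>0$ with the following property. For every $\epsilon>0$ there is $C_\epsilon$ such that, for large $n$ and any $n'\in[n/2,n]$, the minimizer $F$ of $J$ on $n'$ examples and an independent uniformly random unit cell $v$ satisfy*

$$
\Pr\big(\|F\|_{C^\nu(v)}>C_\epsilon h\big)\le\epsilon .
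$$

*Proof.* Take an integer $D\ge d(1+\theta_+)/2$ and $0<\nu<\min\{1,d\theta_-/2\}$. Split $F=F_{\rm lo}+F_{\rm hi}$ at the frequency $|\xi|=1$. For a unit cell $v$ and a union $Q$ of unit cells, put

$$
b_v^2=\|\nabla^DF_{\rm lo}\|_{L^2(v)}^2+\|F_{\rm hi}\|_{C^\nu(v)}^2,\qquad b_Q^2=\sum_{v\subset Q}b_v^2 .
$$

By (19) and local Sobolev embedding, $\sum_vb_v^2\le C\|F\|_*^2$.

Let $\Pi$ be the space of vector polynomials of degree less than $D$ whose coordinates sum to zero. By the Bramble–Hilbert lemma, each dyadic cube $Q$ of side $r_Q\ge1$ has a polynomial $\pi_Q\in\Pi$ satisfying the first bound below. The second follows from the same lemma and the equivalence of norms on $\Pi$:

$$
\sup_Q|F-\pi_Q|\le Cr_Q^Db_Q,\qquad
\|F\|_{C^\nu(v)}\le C\big(\sup_v|F|+b_v\big). \tag{21}
$$

Call $Q$ *good* if it contains at most $2r_Q^d$ examples and

$$
\sum_{x_i\in Q}\Gamma(\pi(x_i);y_i)\ge c_1r_Q^d\sup_Q|\pi|\quad\text{for all }\pi\in\Pi .
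$$

By (20), the left side has mean at least $cr_Q^d\sup_Q|\pi|$. Apply Bernstein's inequality to the count and to a fixed finite net of the unit sphere of $\Pi$, after rescaling $Q$ to unit size. For small $c_1$, this shows that $Q$ fails to be good with probability at most $Ce^{-cr_Q^d}$.

In particular, the whole domain is good with probability tending to one. On this event, start from the whole domain, and split a cube whenever its side exceeds one and all its children are good. This gives a partition into good cubes. Put $U^2=\sum_Qr_Q^{2d+2D}$, summed over the partition. A cube of side greater than one belongs to the partition only if it has a child that is not good. Hence the expectation of $U^2$ on this event is at most $Cn$.

Since $J(F)\le J(0)$, we have $\|F\|_*^2/(2\gamma)+\sum_i\Gamma(F(x_i);y_i)\le0$. Apply (21) on each cube of the partition and use Cauchy–Schwarz. This gives

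$$
\frac{\|F\|_*^2}{2\gamma}+c_1\sum_v\sup_v|F|\le CU\|F\|_* . \tag{22}
$$

If $\gamma$ is bounded, it follows that $\|F\|_*\le C\gamma U=O_{\Pr}(h\sqrt n)$.

It remains to obtain this norm bound when $\theta<1$ and $\gamma>1$, so that $h=1$. Let $r_i$ be the smaller of $1$ and the distance from $x_i$ to its nearest neighbor. Let $\psi$ be smooth and supported in the open unit ball, with $\psi(0)=1$. Let $F_0$ be the dilation of a fixed smooth compactly supported function that equals $p$ on $[0,1]^d$. Then

$$
\tilde F=F_0+\sum_i\psi\big((\cdot-x_i)/r_i\big)(e_{y_i}-p)
$$

satisfies $\tilde F(x_i)=e_{y_i}$. It has zero loss, so $\|F\|_*\le\|\tilde F\|_*$. By (19), the $i$-th summand has squared norm at most $Cr_i^{-d\theta_+}$. This has bounded mean, because $\Pr(r_i<r)\le Cr^d$ and $\theta_+<1$. Cross terms vanish on averaging over the labels, so $\mathbb E\|\tilde F\|_*^2\le Cn$.

In both cases $\|F\|_*=O_{\Pr}(h\sqrt n)$, uniformly in $n'$. Now (21) and (22) give $\sum_v\|F\|_{C^\nu(v)}=O_{\Pr}(hn)$. Markov's inequality over $v$ proves the lemma. q.e.d.

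### E.3 Insertion of a Cluster

Fix an integer $n_0$, to be chosen below, and let $v$ be a uniformly random unit cell. Let $E$ be the event that $v$ contains exactly $n_0$ examples, all with label 2 and all in the concentric cube of side $1/2$. For large $n$, its probability is at least some $\pi_0>0$ that depends on $n_0$.

Given $E$, let $J^\circ$ be the objective for the other $n-n_0$ examples, with the same $\gamma$, and let $F^\circ$ be its minimizer. These examples form an independent sample conditioned on avoiding $v$, which has probability at least $1/4$. Lemma 2 with $\epsilon=1/8$ therefore gives $\sup_v|F^\circ|\le C_1h$ with conditional probability at least $1/2$. The constant $C_1$ does not depend on $n_0$.

On this event, take a translate $\psi_v$ of a fixed smooth function, supported inside $v$ and equal to one on the concentric cube. By (19), $\|\psi_v\|_*\le C$. By (1) and the reproducing property, $\psi_ve_2$ is orthogonal to $F^\circ$.

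Add $(2C_1+1)h\,\psi_ve_2$ to $F^\circ$. The old losses do not change, and the penalty increases by at most $C_2h^2/\gamma\le C_2h$, where $C_2$ does not depend on $n_0$. Each of the $n_0$ new losses is at most $1-h$. The minimizer $F$ for the full sample thus satisfies

$$
J^\circ(F^\circ)+\sum_{x_i\in v}\big(1+\Gamma(F(x_i);2)\big)_+\le J(F)\le J^\circ(F^\circ)+C_2h+n_0(1-h).
$$

Choose $n_0\ge2C_2$. Then $F_2-F_1\ge h/2$ at some example in $v$.

Such a point exists with probability at least $\pi_0/2$. By Lemma 2 with $\epsilon=\pi_0/4$, with probability at least $\pi_0/4$ we also have $\|F\|_{C^\nu(v)}\le C_3h$. In that case $F_2>F_1$ on a fixed positive fraction of $v$. On this part the machine does not predict category 1, and its conditional excess error is $p_1-p_2$. Hence $\mathbb E\,\mathcal E_1(\hat f)$ is bounded away from zero along $n=2^{dl}$. q.e.d.
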